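# An Optimal Error Bound for the Augmented Conjugate Gradient Method Beyond the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented conjugate gradient method (AugCG) solves a symmetric positive definite system by recycling the Krylov subspace of an earlier system with the same matrix. Erhel and Guyomarc'h bounded its error through the condition number of the deflated matrix. We prove, in exact arithmetic, a family of bounds that contains theirs and also accounts for the interior of the spectrum. In particular, if the conjugate gradient method (CG) reduces every initial error by a factor $\tau<1$ in $k$ steps, in the energy norm, then AugCG does so in $k\lceil\log_2k\rceil-2^{\lceil\log_2k\rceil}+2k$ steps. This holds for every seed system and every number of recycled vectors, and the count cannot be lowered by a single step. More generally, we determine the exact worst-case convergence curve over this class of matrices, for any number of recycled systems. For one recycled system and a fixed $\tau\le1/6$, the largest ratio between the worst-case iteration counts of AugCG and CG, over matrices of condition number at most $\kappa$, has order $\log\kappa$.

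**Key words.** conjugate gradient, Krylov subspace recycling, deflation, worst-case convergence

**AMS subject classifications.** 65F10, 41A10

## 1. Introduction.

We consider a sequence of linear systems

$$Ax^{(i)}=b^{(i)}$$

with one symmetric positive definite matrix $A$ of order $N$, whose right-hand sides become available one at a time. The method AugCG of Erhel and Guyomarc'h [3] keeps a subspace $\mathcal W$ of earlier descent directions and makes all new directions conjugate to it. The iteration is then governed by the deflated matrix $H^*AH$, where $H$ is the $A$-orthogonal projection onto $\mathcal W^{\perp_A}$.

Deflation cannot widen the interval that contains the spectrum, but it can move eigenvalues into the gaps of that spectrum. CG often owes its speed to those gaps. This paper determines how much of that speed AugCG is guaranteed to keep. Arithmetic is exact throughout.

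**1.1. Some examples.** Our results depend on $\mathcal W$ through its *defect*

$$\dim(\mathcal W+A\mathcal W)-\dim\mathcal W .$$

The defect is small for the usual choices of $\mathcal W$, however large the dimension is (Proposition 2.2).

- The Krylov subspace of one seed system, which is the choice in [3], has defect at most one.
- So has the span of any selection of Ritz vectors, or of harmonic Ritz vectors, from that subspace, whatever their accuracy. Such vectors are recycled in [6, 14].
- The span of all the directions generated by $\ell$ consecutive runs of AugCG has defect at most $\ell$.

**1.2. Previous work.** AugCG is the conjugate gradient form of the modified Lanczos method studied in [12]. The main result of [3] (Theorem 4.5 and Corollary 4.6) is the error bound

$$\|e_n\|_A\le2\left(\frac{\sqrt{\kappa_1}-1}{\sqrt{\kappa_1}+1}\right)^n\|e_0\|_A, \tag{1.1}$$

where $\kappa_1$ is the ratio of the extreme nonzero eigenvalues of $H^*AH$. Since $\kappa_1$ does not exceed the condition number of $A$, AugCG inherits the Chebyshev bound of CG. The estimate holds for any deflation subspace [10, 14]; see [4, 15] for a general framework and a survey.

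Later estimates mostly measure how well $\mathcal W$ approximates eigenvectors. Nearly invariant subspaces had been treated by Saad [13]. Kahl and Rittich [8] express the smallest nonzero deflated eigenvalue through a weak approximation constant, and bound $\kappa_1$ in terms of the angle to an invariant subspace. Diouane, Gürol, Mouhtal, and Orban [2] write the error as a polynomial minimum over the deflated spectrum, which they expand for small perturbations of a matrix with known eigenvectors.

For CG itself the sharp bound is known. For a finite set $\Sigma\subset(0,\infty)$, let

$$E_k(\Sigma)=\min_{\deg P\le k,\ P(0)=1}\ \max_{y\in\Sigma}|P(y)|.$$

Greenbaum [7] showed that the largest relative error after $k$ steps is $E_k(\Lambda)$, where $\Lambda$ is the spectrum of $A$; see also [9]. This number can be arbitrarily smaller than the Chebyshev bound. To our knowledge, it has not been determined in what form AugCG inherits it.

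**1.3. Contribution.** We define an explicit integer $\Delta_\ell(k)$, the *delay*, which satisfies

$$\Delta_\ell(1)=0,\qquad \Delta_1(k)=k\lceil\log_2k\rceil-2^{\lceil\log_2k\rceil}+k,\qquad \Delta_\ell(k)=\frac{k\ln k}{\ln(1+1/\ell)}+O(\ell k).$$

Let $T_t$ be the Chebyshev polynomial of degree $t$. Theorem 3.5 shows that if $\mathcal W$ has defect at most $\ell$ and $E_k(\Lambda)\le\tau$, with $0<\tau<1$, then

$$\|e_{tk+\Delta_\ell(k)}\|_A\le\frac{\|e_0\|_A}{T_t(1/\tau)},\qquad t=0,1,2,\dots \tag{1.2}$$

The bound contains no factor depending on $N$, on $\dim\mathcal W$, on the condition number, or on the seed. Moreover, $\Lambda$ may first be cut down to any interval known to contain the nonzero deflated eigenvalues, with the endpoints added. The case $k=1$ then gives (1.1), and hence every bound obtained by estimating $\kappa_1$.

Theorem 4.2 shows that (1.2) gives the exact worst case at every iteration, for all $k$, $\ell$, and $\tau$. In particular, AugCG can make arbitrarily little progress for $k+\Delta_\ell(k)-1$ steps on a system that CG solves to accuracy $\tau$ in $k$ steps. Thus the favorable comparison with CG that follows from (1.1) holds for the Chebyshev bounds but not for the actual iteration counts.

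The extremal matrices are very ill conditioned. For $\ell=1$ and fixed $\tau\le1/6$, we also show that the largest slowdown at condition number at most $\kappa$ has order $\log\kappa$ (Theorems 5.1 and 5.2).

Several tools are classical. Lemma 3.1 is a residual argument of the kind found in [11], and Lemma 2.3 is due to Greenbaum [7]. Placing roots on unwanted eigenvalues and exchanging roots of a residual polynomial are used in [1, 16]. Composition with $T_t$ is standard. It is also known that a narrow cluster of large eigenvalues may require several roots [5]. The new ingredients are the grouping of root exchanges in section 3.2 and the constructions that match it.

Section 2 recalls the method. Section 3 proves the bound, and section 4 proves its optimality. Section 5 studies the impact of the condition number. Sections 6 and 7 contain practical remarks and the conclusion.

**1.4. Notation.** We write $(x,y)$ for the Euclidean scalar product, $\langle x,y\rangle=(Ax,y)$, and $\|x\|_A=\langle x,x\rangle^{1/2}$. A star denotes transposition, and $\kappa$ is the condition number of $A$. We set $\mathcal K_m(A,s)=\mathrm{Span}(s,\dots,A^{m-1}s)$, so that our index exceeds that of [3] by one. Finally, $a_+=\max(a,0)$ and $\log_2^+a=(\log_2a)_+$.

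## 2. Background.

Let the columns of $W$ be a basis of a proper subspace $\mathcal W$ of $\mathbb R^N$, and put

$$H=I-W(W^*AW)^{-1}W^*A,\qquad \mathcal V=\mathcal W^{\perp_A},\qquad B=HA|_{\mathcal V}.$$

We use the form of AugCG given in [3, Algorithm 4]. For $\mathcal W=\{0\}$ it is CG.

ALGORITHM 1. AUGCG.

> choose $x_{-1}$;
> $x_0=x_{-1}+W(W^*AW)^{-1}W^*(b-Ax_{-1})$;
> $r_0=b-Ax_0$; $p_0=z_0=Hr_0$;
> **for** $j=0,1,\dots$ **while** $r_j\ne0$ **do**
> $\quad\alpha_j=(r_j,z_j)/(p_j,Ap_j)$;
> $\quad x_{j+1}=x_j+\alpha_jp_j$; $r_{j+1}=r_j-\alpha_jAp_j$; $z_{j+1}=Hr_{j+1}$;
> $\quad\beta_{j+1}=(r_{j+1},z_{j+1})/(r_j,z_j)$; $p_{j+1}=z_{j+1}+\beta_{j+1}p_j$;
> **end do**

The error is $e_n=A^{-1}b-x_n$, with $e_n=0$ after termination.

The operator $B$ is self-adjoint and positive definite for $\langle\cdot,\cdot\rangle$. We denote its spectrum by $\Theta$. It consists of the nonzero eigenvalues of $HA$, and hence of $AH=H^*AH$. Since $\langle Bv,v\rangle=\langle Av,v\rangle$ on $\mathcal V$, we have $\Theta\subset[\min\Lambda,\max\Lambda]$.

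PROPOSITION 2.1 (see [3, 14]). *The error $e_0$ lies in $\mathcal V$, and every vector of $\mathcal V$ is the error $e_0$ for some $b$. The first $n$ directions span $\mathcal K_n(B,Be_0)$, and*

$$\|e_n\|_A=\min_{\deg P\le n,\ P(0)=1}\|P(B)e_0\|_A. \tag{2.1}$$

*Proof.* We have $e_0=H(A^{-1}b-x_{-1})$, and by induction $e_j,p_j\in\mathcal V$ and $z_j=Be_j$. Equip $\mathcal V$ with the product $[u,v]=\langle B^{-1}u,v\rangle$. Then $(r_j,z_j)=[z_j,z_j]$ and $(p_j,Ap_j)=[p_j,Bp_j]$. The loop is therefore CG for $B$ in this product, and its energy norm is $\|\cdot\|_A$. ∎

PROPOSITION 2.2. *Adjoining $p_0,\dots,p_{n-1}$ to $\mathcal W$ increases the defect by at most one. The span of any set of Ritz vectors, or of any set of harmonic Ritz vectors, from $\mathcal K_m(A,s)$ has defect at most one.*

*Proof.* Let $\mathcal W'=\mathcal W+\mathcal K_n(B,Be_0)$. Since $Av\in Bv+\mathcal W$ for $v\in\mathcal V$,

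$$\mathcal W'+A\mathcal W'\subset\mathcal W'+A\mathcal W+\mathrm{Span}(B^{n+1}e_0).$$

This proves the first claim. The residuals $Av-\mu v$ of Ritz pairs lie in $\mathcal K_{m+1}(A,s)$ and are orthogonal to $\mathcal K_m(A,s)$. For harmonic Ritz pairs they are orthogonal to $A\mathcal K_m(A,s)$ instead. In either case they all lie on one line. ∎

For a finite set $X\subset(0,\infty)$, define

$$\omega(\theta)=\prod_{\theta'\in X\setminus\{\theta\}}\left|1-\frac{\theta}{\theta'}\right|^{-1}\quad(\theta\in X),\qquad \Omega(X)=\sum_{\theta\in X}\omega(\theta).$$

LEMMA 2.3 (see [7]). *If $X\subset\Theta$, there is a right-hand side such that $\|e_0\|_A=1$ and $\|e_n\|_A\ge1/\Omega(X)$ for all $n<|X|$.*

*Proof.* Write $\Omega=\Omega(X)$ and take $e_0=\sum_{\theta\in X}(\omega(\theta)/\Omega)^{1/2}v_\theta$, where the $v_\theta$ are $A$-orthonormal eigenvectors of $B$. Let $\deg P<|X|$ and $P(0)=1$. Lagrange interpolation at the origin and the Cauchy–Schwarz inequality give

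$$1\le\sum_{\theta\in X}\omega(\theta)|P(\theta)|\le\Omega\,\|P(B)e_0\|_A.$$

Now apply (2.1). ∎

For $0<\tau<1$, the worst-case iteration counts of the two methods are, by [7],

$$k_{\rm CG}=\min\{k:E_k(\Lambda)\le\tau\},\qquad k_{\rm Aug}=\min\{n:E_n(\Theta)\le\tau\}.$$

## 3. Error bound for AugCG.

**3.1. The deflated spectrum.** Interlacing allows as many as $\dim\mathcal W$ points of $\Theta$ in a gap of $\Lambda$. The defect gives a better count.

LEMMA 3.1. *If $\mathcal W$ has defect at most $\ell$, then a bounded open interval that does not meet $\Lambda$ contains at most $\ell$ points of $\Theta$.*

*Proof.* The subspace $\mathcal V_1=(\mathcal W+A\mathcal W)^{\perp_A}$ has codimension at most $\ell$ in $\mathcal V$. For $v\in\mathcal V_1$ we have $Av\in\mathcal V$, so $Av=Bv$.

Suppose that $(\mu-\delta,\mu+\delta)$ contains $\ell+1$ points of $\Theta$. The span of the corresponding eigenvectors contains a nonzero $v\in\mathcal V_1$, and

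$$\|(A-\mu I)v\|_A=\|(B-\mu I)v\|_A<\delta\|v\|_A.$$

Since $A$ is self-adjoint for $\langle\cdot,\cdot\rangle$, it has an eigenvalue in the interval. ∎

**3.2. Polynomial construction.** We need a polynomial that vanishes at the points of $\Theta$ lying in the gaps. A factor $1-y/\xi$ removes one such point $\xi$, but it can amplify the upper part of the spectrum by almost $\kappa$. The next lemma compensates for several such factors at once.

LEMMA 3.2. *Let $\pi(y)=\prod_{j=1}^k(1-y/\zeta_j)$ with $0<\zeta_1<\dots<\zeta_k$, and let $1\le a\le k$. Let $\Xi$ be a set of at most $a$ numbers, none smaller than $\zeta_a$. Then*

$$Q(y)=\prod_{\xi\in\Xi}\left(1-\frac y\xi\right)\prod_{j>a}\left(1-\frac y{\zeta_j}\right)$$

*satisfies $|Q(y)|\le\max(1,|\pi(y)|)$ for all $y\ge0$.*

*Proof.* All roots of $Q$ are at least $\zeta_a$. If $y\le2\zeta_a$, every factor of $Q$ therefore has modulus at most one. If $y>2\zeta_a$, then for $j\le a$ and $\xi\ge\zeta_a$,

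$$|1-y/\zeta_j|\ge y/\zeta_a-1\ge\max(1,|1-y/\xi|).$$

Since $|\Xi|\le a$, it follows that $|Q(y)|\le|\pi(y)|$. ∎

Thus a polynomial of degree at most $k$ can remove $a$ points located beyond the $a$th root. Removing the points from left to right, in groups as large as this permits, leads to the following definition.

DEFINITION 3.3. *For an integer $\ell\ge1$, let*

$$c_0=0,\qquad a_i=\lfloor c_i/\ell\rfloor+1,\qquad c_{i+1}=c_i+a_i\quad(i\ge0).$$

*Let $q_j$ be the number of indices $i$ with $a_i\le j$. For $k\ge1$, the delay is*

$$\Delta_\ell(k)=\ell(k-1)+\sum_{i\ge0}(k-a_i)_+=\ell(k-1)+\sum_{j=1}^{k-1}q_j. \tag{3.1}$$

The delay increases with $k$. The sequence $(a_i)$ is nondecreasing, and $a_i\le j$ if and only if $c_i<\ell j$. Hence, for $j\ge1$,

$$c_{q_j-1}<\ell j\le c_{q_j}\le\ell j+j-1. \tag{3.2}$$

PROPOSITION 3.4. *We have $\Delta_1(k)=k\lceil\log_2k\rceil-2^{\lceil\log_2k\rceil}+k$. For every $\ell\ge1$, with $\rho=1+1/\ell$,*

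$$\ell(k-1)+\log_\rho k!\le\Delta_\ell(k)\le2\ell(k-1)+\log_\rho(k-1)!.$$

*Proof.* For $\ell=1$ we have $a_i=2^i$, and the formula follows from (3.1).

In general, $(c_i+1)/\ell\le a_i\le(c_i+\ell)/\ell$. The second inequality gives $c_i+\ell\le\ell\rho^i$. The first, together with $c_{\ell-1}=\ell-1$, gives $c_i+1\ge\ell\rho^{i-\ell+1}$ for $i\ge\ell-1$. Since $q_j\ge\ell$ for $j\ge1$, (3.2) yields

$$\log_\rho(j+1)\le q_j\le\ell+\log_\rho j.$$

Sum over $1\le j<k$. ∎

THEOREM 3.5. *Let $\mathcal W$ have defect at most $\ell$, where $\ell\ge1$. Let $[\theta_-,\theta_+]\subset(0,\infty)$ be any interval containing $\Theta$, and put*

$$\Sigma=\{\theta_-,\theta_+\}\cup\big(\Lambda\cap[\theta_-,\theta_+]\big).$$

*If $k\ge1$, $0<\tau<1$, and $E_k(\Sigma)\le\tau$, then for every right-hand side and every integer $t\ge0$,*

$$\|e_{tk+\Delta_\ell(k)}\|_A\le\frac{\|e_0\|_A}{T_t(1/\tau)}. \tag{3.3}$$

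*Proof.* We first choose a polynomial $\pi$ with simple positive roots such that $\pi(0)=1$, $\deg\pi\le k$, and $|\pi|\le\tau$ on $\Sigma$. If $|\Sigma|\le k$, take the points of $\Sigma$ as roots. Otherwise take the minimizer in $E_k(\Sigma)$. By the alternation theorem it alternates in sign at $k+1$ points of $\Sigma$, so it has $k$ simple positive roots.

Errors do not increase and $\Delta_\ell$ is increasing, so we may replace $k$ by $\deg\pi$. Let $\zeta_1<\dots<\zeta_k$ be the roots of $\pi$.

Let $\xi_1<\dots<\xi_M$ be the points of $\Theta$ at which $|\pi|>\tau$. The function $|\pi|$ decreases to the left of $\zeta_1$ and increases to the right of $\zeta_k$, and $|\pi(\theta_\pm)|\le\tau$. So every $\xi_c$ lies in $(\theta_-,\theta_+)$ and between two consecutive roots.

On $(\zeta_j,\zeta_{j+1})$ the function $\ln|\pi|$ is concave. Hence

$$\{y\in(\zeta_j,\zeta_{j+1})\cap(\theta_-,\theta_+):|\pi(y)|>\tau\}$$

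is an open interval, possibly empty. It does not meet $\Lambda$, so by Lemma 3.1 it contains at most $\ell$ of the $\xi_c$. Therefore

$$M\le\ell(k-1),\qquad \xi_c>\zeta_{\lceil c/\ell\rceil}. \tag{3.4}$$

For each $i$ with $a_i<k$, let $\Xi_i=\{\xi_c:c_i<c\le\min(c_{i+1},M)\}$. These sets contain all the $\xi_c$, because the first index with $a_i\ge k$ has $c_i\ge\ell(k-1)$. The set $\Xi_i$ has at most $a_i$ elements. Since $\lceil(c_i+1)/\ell\rceil=a_i$, (3.4) shows that they all exceed $\zeta_{a_i}$.

Let $Q_i$ be the polynomial of Lemma 3.2 for $a_i$ and $\Xi_i$, and set

$$P(y)=\frac{T_t(\pi(y)/\tau)}{T_t(1/\tau)}\prod_{i:\,a_i<k}Q_i(y).$$

Then $P(0)=1$ and

$$\deg P\le tk+M+\sum_i(k-a_i)_+\le tk+\Delta_\ell(k).$$

The polynomial $P$ vanishes at every $\xi_c$. At the other points of $\Theta$ we have $|\pi|\le\tau$, so that $|T_t(\pi/\tau)|\le1$ and $|Q_i|\le1$. Thus $|P|\le1/T_t(1/\tau)$ on $\Theta$, and (2.1) gives (3.3). ∎

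The interval $[\min\Lambda,\max\Lambda]$ gives $\Sigma=\Lambda$ and proves (1.2). The interval $[\min\Theta,\max\Theta]$ gives $E_1(\Sigma)=(\kappa_1-1)/(\kappa_1+1)$. For $\kappa_1>1$, the case $k=1$ then reads

$$\|e_n\|_A\le\|e_0\|_A\Big/T_n\!\left(\frac{\kappa_1+1}{\kappa_1-1}\right),$$

which implies (1.1).

The case $k=2$ can already be arbitrarily better. Let $R\ge3$ and $\Lambda\subset[1-\tau,1+\tau]\cup[R-\tau,R+\tau]$, with more than $m$ eigenvalues in each interval, and let $\mathcal W=\mathcal K_m(A,s)$. Interlacing gives $\kappa_1\ge(R-\tau)/(1+\tau)$, so (1.1) guarantees no reduction before a number of steps of order $\sqrt R$. The polynomial $(1-y)(1-y/R)$ shows that $E_2(\Lambda)\le\tau$. Hence $\|e_{2t+2}\|_A\le\|e_0\|_A/T_t(1/\tau)$, whatever $R$, $m$, and $s$ are.

## 4. Optimality of the bound.

**4.1. Construction of the seed systems.** We first show that recycling can place $\ell$ eigenvalues anywhere in each gap. We say that $\mathcal W$ is *of type $(m,\ell)$* if it is accumulated from $m$ steps of CG on a first system, followed by one step of AugCG on each of $\ell-1$ further systems. Its defect is at most $\ell$ by Proposition 2.2. Type $(m,1)$ is the setting of [3].

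LEMMA 4.1. *Let $0<\zeta_1<\dots<\zeta_k$, and let $\xi_{ij}\in(\zeta_j,\zeta_{j+1})$ for $1\le i\le\ell$ and $1\le j<k$. Let $D\subset(0,\infty)$ be finite, let $\mathcal I\subset(0,\infty)$ be a nonempty open interval, and let $m\ge1$. There is a diagonal matrix $A$ with*

$$\Lambda\subset D\cup\{\zeta_1,\dots,\zeta_k\}\cup\mathcal I$$

*and the following property. For every $\epsilon>0$ there is a subspace of type $(m,\ell)$ for which each point of $D\cup\{\xi_{ij}\}$ is within $\epsilon$ of $\Theta$.*

*Proof.* Let $Z=\mathrm{diag}(\zeta_1,\dots,\zeta_k)$. Let $U$ be diagonal, with $m-1$ distinct entries in $\mathcal I\setminus\{\zeta_1,\dots,\zeta_k\}$. Take

$$A=\mathrm{diag}(D)\oplus Z\oplus\dots\oplus Z\oplus U,$$

with $\ell$ copies of $Z$. Let $w_i$ be supported on the $i$th copy, with entries $w_{ij}$ given by

$$\zeta_jw_{ij}^2=\frac{\prod_{h<k}(\zeta_j-\xi_{ih})}{\prod_{h\ne j}(\zeta_j-\zeta_h)}.$$

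The right side is positive by interlacing. Partial fractions give

$$\sum_{j=1}^k\frac{\zeta_jw_{ij}^2}{y-\zeta_j}=\frac{\prod_{h<k}(y-\xi_{ih})}{\prod_{h\le k}(y-\zeta_h)}. \tag{4.1}$$

Let $\mathcal U$ be the coordinate space of the block $U$, and consider first $\mathcal W_0=\mathcal U+\mathrm{Span}(w_1,\dots,w_\ell)$. The coordinate vectors of the first block are eigenvectors of $B$, so $D\subset\Theta$. By (4.1), the vector $v=(Z-\xi_{ij}I)^{-1}w_i$, placed in the $i$th copy, is $A$-orthogonal to $\mathcal W_0$. It satisfies $Av=\xi_{ij}v+w_i$, so $Bv=\xi_{ij}v$.

It remains to approximate $\mathcal W_0$ by subspaces of type $(m,\ell)$. If $m=1$, take the seed residual $s=w_1$. If $m\ge2$, let $\chi$ be the characteristic polynomial of $U$, let $u$ be the vector of ones in $\mathcal U$, and take

$$s=u+\eta\,\chi(Z)^{-1}w_1,\qquad\eta>0.$$

Then $\mathcal K_m(A,s)$ is spanned by $s,\dots,A^{m-2}s$ and $\eta^{-1}\chi(A)s=w_1$. As $\eta\to0$, these vectors tend to a basis of $\mathcal U+\mathrm{Span}(w_1)$.

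For $i\ge2$, the $i$th copy of $Z$ acts on an invariant subspace that is $A$-orthogonal to all earlier directions. One step with $b=w_i$ and $x_{-1}=0$ therefore adjoins $p_0=w_i$. The resulting subspaces tend to $\mathcal W_0$, and the eigenvalues of $HA$ converge accordingly. ∎

**4.2. The worst-case convergence curve.**

THEOREM 4.2. *Let $k,\ell\ge1$, $n\ge0$, and $0<\tau<1$. Then*

$$\sup\frac{\|e_n\|_A}{\|e_0\|_A}=\frac1{T_t(1/\tau)},\qquad t=\left\lfloor\frac{n-\Delta_\ell(k)}k\right\rfloor_+ . \tag{4.2}$$

*The supremum is over symmetric positive definite matrices of any order with $E_k(\Lambda)\le\tau$, subspaces of defect at most $\ell$, and right-hand sides with $e_0\ne0$. For each $m\ge1$, it is unchanged if only subspaces of type $(m,\ell)$ are allowed.*

*Proof.* The upper bound follows from Theorem 3.5 and the monotonicity of the errors. For the lower bound, note that $n<(t+1)k+\Delta_\ell(k)$. We construct a set $X$ of exactly $(t+1)k+\Delta_\ell(k)$ points with $\Omega(X)$ close to $T_t(1/\tau)$. It consists of $k$ clusters, with $\ell$ further points between each two consecutive clusters.

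*Cluster sizes.* Put

$$n_j=t+1+q_{j-1},\qquad d_j=n_1+\dots+n_j+\ell j,$$

where $q_0=0$. We have $q_0+\dots+q_{j-1}=\sum_i(j-a_i)_+=jq_j-c_{q_j}$. Hence $d_j=jn_{j+1}+\ell j-c_{q_j}$, and (3.2) gives

$$d_j\ge j(n_{j+1}-1)+1. \tag{4.3}$$

*The points.* Let $\nu_1=0$ and $\nu_{j+1}=d_j(\nu_j+2)$. For a large parameter $R$, put $\zeta_j=R^{\nu_j}$.

The first cluster $D_1$ consists of the $t+1$ points of $[1-\tau,1+\tau]$ where $T_t((1-y)/\tau)=\pm1$. For $t=0$, take $D_1=\{1\}$. For $1\le j<k$, let

$$\xi_{ij}=iR\zeta_j\quad(1\le i\le\ell),\qquad D_{j+1}=\left\{\zeta_{j+1}\big(1+hR^{-j\nu_{j+1}-1}\big):h=0,\dots,n_{j+1}-1\right\}.$$

Put $D=D_1\cup\dots\cup D_k$ and $X=D\cup\{\xi_{ij}\}$. For large $R$, all these points are distinct and $\zeta_j<\xi_{ij}<\zeta_{j+1}$. By (3.1),

$$|X|=n_1+\dots+n_k+\ell(k-1)=(t+1)k+\Delta_\ell(k).$$

*The CG polynomial.* Let $\pi(y)=\prod_{j=1}^k(1-y/\zeta_j)$. On $[1-\tau,1+\tau]$ we have $|\pi(y)|\le|1-y|\le\tau$.

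On $D_{j+1}$, each of the first $j$ factors is $O(R^{\nu_{j+1}})$, the next is $O(R^{-j\nu_{j+1}-1})$, and the others lie in $(0,1)$. So $\pi=O(1/R)$ there. For large $R$, the matrix of Lemma 4.1 with $\mathcal I=(1,1+\tau)$ therefore satisfies $E_k(\Lambda)\le\tau$.

*The weights.* Let $R\to\infty$. For $\theta\in D_1$, every factor $|1-\theta/\theta'|$ with $\theta'\notin D_1$ tends to one. The sum of the weights of these points thus tends to $\Omega(D_1)$. The Lagrange basis polynomials of $D_1$ alternate in sign at the origin, and $T_t((1-y)/\tau)$ alternates between $1$ and $-1$ on $D_1$. Interpolating this polynomial gives $\Omega(D_1)=T_t(1/\tau)$.

For $\theta=\xi_{ij}$, all factors $|1-\theta/\theta'|$ stay bounded away from zero, and those with $\theta'\in D_1$ tend to infinity. So $\omega(\theta)\to0$.

Finally let $\theta\in D_{j+1}$. There are $d_j$ points below this cluster, and each is $O(R^{\nu_j+1})$. The $n_{j+1}-1$ other points of the cluster give factors of exact order $R^{-j\nu_{j+1}-1}$. The points above it give factors tending to one. Hence $1/\omega(\theta)$ is at least a positive constant times $R^\gamma$, where by (4.3)

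$$\begin{aligned}\gamma&=d_j(\nu_{j+1}-\nu_j-1)-(n_{j+1}-1)(j\nu_{j+1}+1)\\&\ge\nu_{j+1}-d_j(\nu_j+1)-(d_j-1)=1.\end{aligned}$$

Again $\omega(\theta)\to0$.

We have shown that $\Omega(X)\to T_t(1/\tau)$. For fixed large $R$, Lemma 4.1 provides subspaces of type $(m,\ell)$ for which $\Theta$ contains a set of $|X|$ points arbitrarily close to $X$. The function $\Omega$ is continuous at sets of distinct points, so Lemma 2.3 completes the proof. ∎

COROLLARY 4.3. *Let $0<\tau<1$ and $k,\ell\ge1$. Over all matrices with $k_{\rm CG}\le k$ and all subspaces of defect at most $\ell$,*

$$\max k_{\rm Aug}=k+\Delta_\ell(k).$$

*For every $m\ge1$, the maximum is attained with a subspace of type $(m,\ell)$.*

*Proof.* The supremum in (4.2) is $\tau$ for $n=k+\Delta_\ell(k)$. It is $1$ at the preceding step. ∎

For one seed system, the first values are as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 | 8 | 16 |
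|---|---|---|---|---|---|---|---|
| $\max k_{\rm Aug}$ | 1 | 4 | 8 | 12 | 17 | 32 | 80 |

## 5. Impact of the condition number.

In section 4 the condition number is unrestricted. We now bound it, in the case of one seed system.

**5.1. Upper bound.**

THEOREM 5.1. *Let $\mathcal W$ have defect at most one, let $\kappa>1$, and let $0<\tau\le1/2$. Then*

$$\frac{k_{\rm Aug}}{k_{\rm CG}}\le4+\log_2^+\frac{k_{\rm CG}\ln\kappa}{\ln(1/\tau)}\le6+\log_2\kappa.$$

*Proof.* Let $k=k_{\rm CG}$, and take $\pi$ and $\xi_1,\dots,\xi_M$ from the proof of Theorem 3.5 with $\Sigma=\Lambda$. Then $\deg\pi=k$, $M<k$, and $\xi_c>\zeta_c$. Put

$$h=\left\lfloor\frac{\ln(1/\tau)}{\ln\kappa}\right\rfloor,\qquad Q_*(y)=\prod_{c\le\min(h,M)}(1-y/\xi_c).$$

On $\Theta$ we have $|Q_*|\le\kappa^h\le1/\tau$.

For each $i\ge0$ such that $a=2^i(h+1)<k$, apply Lemma 3.2 to the points $\xi_c$ with $a\le c<2a$, and call the result $Q_i$. There are $\lceil\log_2^+(k/(h+1))\rceil$ such indices.

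The polynomial $P=\pi^2Q_*\prod_iQ_i$ vanishes at every $\xi_c$, has modulus at most $\tau$ on the rest of $\Theta$, and satisfies $P(0)=1$. Its degree is at most

$$2k+M+k\left\lceil\log_2^+\frac k{h+1}\right\rceil.$$

Since $h+1>\ln(1/\tau)/\ln\kappa$, this gives the first inequality.

For the second, the Chebyshev bound gives $k\le\frac12\sqrt\kappa\ln(2/\tau)+1\le3\sqrt\kappa\ln(1/\tau)$. As $\ln\kappa\le\sqrt\kappa$, the argument of $\log_2^+$ is at most $3\kappa$. ∎

**5.2. Lower bound.** We keep the idea of section 4.2, but place many clusters on each scale. The ratio between consecutive scales can then be constant.

THEOREM 5.2. *For every $0<\tau\le1/6$ there is a constant $K$ with the following property. For all integers $J,m\ge1$, there are a matrix $A$ with $\kappa\le2K^J$ and an $m$-dimensional subspace $\mathcal W=\mathcal K_m(A,s)$ such that*

$$k_{\rm Aug}\ge\tfrac34(J+1)\,k_{\rm CG}.$$

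*Proof.* Let $K\ge16$. All constants implied by $O(\cdot)$ below are absolute. In particular, they do not depend on $J$, $K$, or $\tau$.

*Base points.* For $0\le j\le J$, define level $j$ by

$$Y_j=\left\{K^j\left(1+\frac h{2\cdot4^j}\right):h=0,\dots,2\cdot4^j-1\right\}.$$

Let $Z_j$ consist of the points with $h$ even, and $\Xi_j$ of those with $h$ odd. Let $\pi$ be the polynomial with $\pi(0)=1$ whose roots are the points of $Z_0\cup\dots\cup Z_J$. Its degree is $k=\sum_j4^j<\frac43\,4^J$.

For $y\in Y_j$, put

$$F_i(y)=\sum_{y'\in Z_i\setminus\{y\}}\ln\left|1-\frac y{y'}\right|,\qquad G_i(y)=\sum_{y'\in\Xi_i\setminus\{y\}}\ln\left|1-\frac y{y'}\right|,\qquad F(y)=\sum_{i=0}^JF_i(y).$$

We claim that both $F_i(y)$ and $G_i(y)$ are of the form

$$(j-i)4^i\ln K+O(4^i)\quad\text{if }i\le j,\qquad O(4^iK^{j-i})\quad\text{if }i>j. \tag{5.1}$$

For $i<j$, each factor $|1-y/y'|$ lies between $K^{j-i}/4$ and $2K^{j-i}$. For $i>j$, we have $y/y'\le2K^{j-i}\le1/8$. For $i=j$, let $L=2\cdot4^j$ and let $h$ be the index of $y$. Each factor is at most one, and the product over all of $Y_j\setminus\{y\}$ is at least

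$$\frac{h!\,(L-1-h)!}{(2L)^{L-1}}\ge\frac{(L-1)!}{(4L)^{L-1}}=e^{-O(L)}.$$

This proves (5.1). In particular,

$$F(y)\ge4^{j-1}\ln K-O(4^j)\qquad(y\in Y_j,\ j\ge1). \tag{5.2}$$

*Clusters.* Let $X$ consist of the point $1$, the points of all the $\Xi_j$, and the clusters

$$\{y(1+h\eta_y):h=0,\dots,j\},\qquad y\in Z_j,\ j\ge1.$$

We require $0<j\eta_y\le\epsilon_j$, where $\epsilon_j=64^{-j-1}$. Level $j$ of $X$ then has $(j+2)4^j$ distinct points. Each such point $\theta$ has a base point $y\in Y_j$ with $1\le\theta/y\le1+\epsilon_j$.

Suppose that $\theta$ and $\theta'$ have different base points $y\in Y_j$ and $y'\in Y_i$. Then

$$\left|\frac{1-\theta/\theta'}{1-y/y'}-1\right|\le\frac{\epsilon_{\min(i,j)}\,y}{|y-y'|}\le\begin{cases}2\epsilon_i,&i<j,\\4^{j+1}\epsilon_j,&i=j,\\4K^{j-i}\epsilon_j,&i>j.\end{cases}$$

Each of these bounds is at most $1/16$, and their sum over $\theta'\in X$ is $O(1)$. Consider any product of factors $|1-\theta/\theta'|$ over points $\theta'$ whose base point differs from that of $\theta$. Replacing all points by their base points changes it by a factor between $1/C$ and $C$, where $C\ge1$ is absolute.

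We now choose

$$\eta_y=\frac{\tau\,e^{-F(y)}}{Cj}\qquad(y\in Z_j,\ j\ge1).$$

By (5.2), the requirement $j\eta_y\le\epsilon_j$ holds for all $j\ge1$ once $K$ is large. On the cluster at $y$ we get

$$|\pi|\le Cj\eta_ye^{F(y)}=\tau. \tag{5.3}$$

*The weights.* Let $\theta$ belong to the cluster at $y\in Z_j$, with $j\ge1$. Each of the $j$ other points of the cluster gives a factor of at least $\eta_y/2$. Therefore

$$\begin{aligned}-\ln\omega(\theta)&\ge j\ln\frac{\eta_y}2+\sum_i\big((i+1)F_i(y)+G_i(y)\big)-\ln C\\&=\sum_i\big((i+1-j)F_i(y)+G_i(y)\big)-j\ln\frac{2Cj}\tau-\ln C\\&\ge4^j\ln K\sum_{u=1}^ju(2-u)4^{-u}-O\big(4^j\ln(1/\tau)\big).\end{aligned}$$

The last line follows from (5.1) with $u=j-i$. The terms with $u\ge2$ are nonpositive, so the finite sum is at least

$$\sum_{u\ge1}u(2-u)4^{-u}=\frac89-\frac{20}{27}=\frac4{27}.$$

For $\theta\in\Xi_j$ with $j\ge1$, (5.1) gives

$$-\ln\omega(\theta)\ge\sum_i\big((i+1)F_i(\theta)+G_i(\theta)\big)-\ln C\ge(j+1)4^{j-1}\ln K-O\big((j+1)4^j\big).$$

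If $K$ is large enough in terms of $\tau$, every point of level $j\ge1$ thus has $\omega(\theta)\le K^{-4^j/8}$. These weights add up to at most $\sum_{j\ge1}(j+2)4^jK^{-4^j/8}$, which tends to zero as $K\to\infty$.

Level zero consists of $1$ and $3/2$, whose weights are $3+O(1/K)$ and $2+O(1/K)$. So we can fix $K$, independently of $J$, such that $\Omega(X)<6$.

*The matrix.* Delete the largest point of $X$, which is the last point of $\Xi_J$. This decreases $\Omega(X)$. The remaining points of the $\Xi_j$ strictly interlace the roots of $\pi$.

Apply Lemma 4.1 with $\ell=1$, with $D$ the union of $\{1\}$ and the clusters, and with $\mathcal I=(1,1+\tau)$. We have $|\pi|\le\tau$ on $\mathcal I$, and on $D$ by (5.3). The resulting matrix thus has $k_{\rm CG}\le k$ and $\kappa\le2K^J$.

By continuity of $\Omega$ and Lemma 2.3, there are a seed and a right-hand side for which $\|e_n\|_A>\|e_0\|_A/6$ for all $n<|X|$. Consequently

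$$k_{\rm Aug}\ge|X|\ge(J+1)4^J\ge\tfrac34(J+1)k.\qquad∎$$

COROLLARY 5.3. *Fix $0<\tau\le1/6$ and $m\ge1$. The supremum of $k_{\rm Aug}/k_{\rm CG}$, over matrices of condition number at most $\bar\kappa$ and subspaces $\mathcal K_m(A,s)$, has exact order $\log\bar\kappa$ as $\bar\kappa\to\infty$.*

*Proof.* Apply Theorem 5.1, and Theorem 5.2 with $J=\lfloor\ln(\bar\kappa/2)/\ln K\rfloor$. ∎

## 6. Practical considerations.

**6.1. Preconditioned version.** With a fixed positive definite preconditioner $M=LL^*$, the algorithm AugPCG of [3] is AugCG for $L^{-1}AL^{-*}$, and the change of variables preserves energy norms. Our bounds therefore hold with $\Lambda$ the spectrum of $M^{-1}A$ and with the defect taken with respect to $M^{-1}A$.

**6.2. Comparison with InitCG.** The algorithm InitCG of [3] computes the same $x_0$ as AugCG and then runs plain CG. It therefore always reduces $\|e_0\|_A$ by the factor $\tau$ within $k_{\rm CG}$ steps. By Corollary 4.3, it can be faster than AugCG by an unbounded factor. For one seed system, the ratio of the worst-case counts $k_{\rm Aug}/k_{\rm CG}$ never exceeds $1+\lceil\log_2k_{\rm CG}\rceil$. These are worst-case statements, and they do not conflict with the gains observed in [3].

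**6.3. Rounding errors.** The quantity $E_k(\Lambda)$ describes exact arithmetic, and polynomial bounds of this kind can fail for short recurrences in finite precision [5]. The extremal matrices also have extremely narrow clusters. We make no claim about floating-point iteration counts.

## 7. Conclusion.

The condition number bound for AugCG is the case $k=1$ of a bound valid for every degree $k$. If CG gains a factor $\tau$ in $k$ steps for every right-hand side, then AugCG gains the factor $1/T_t(1/\tau)$ in $tk+\Delta_\ell(k)$ steps. The delay depends on the number $\ell$ of recycled systems and not on the number of recycled vectors. It is the smallest possible for all $k$, $\ell$, and $\tau$.

Under a bound on the condition number, we have found the order of the largest slowdown for one seed system and a fixed tolerance $\tau\le1/6$. The sharp constant in that result, and its joint dependence on $\tau$ and $\ell$, remain open.
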